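\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{\Large\textbf{Random Hessian Stencils and the Limits\\ of the Blessing of Dimensionality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how unstable a finite difference formula on $K$ random points of $\R^d$ must be. Suppose the formula computes derivatives of order $p$ and uses $s-1$ more points than the minimum. For the Hessian, the least possible noise amplification has tail exponent exactly $\min\{s,(K-d)/2\}$, with a logarithmic correction at $K=d(d+2)$. For arbitrary $p$, the exponent equals $s^{1-1/d}+s/p$ up to factors depending only on $d$. Hence a bounded number of extra points gives finite variance at every order when $d\geq2$, whereas the number of points must be doubled when $d=1$. The proof uses H\"ormander's $L^2$ estimate to lower the degree of a nearly singular polynomial. As an application, we find the exact rate at which the Hessian spline penalty approximates the bending energy on a cube. The previously stated rate $N^{-1/d}$ fails for the smallest neighborhoods. With two more neighbors it improves to $N^{-1/2}+N^{-2/d}$, and no further.
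\end{abstract}

\section{Introduction}

The Hessian spline of Kim \cite{kim} smooths data on an unknown flat $d$-dimensional manifold $\mathcal{M}$ by means of the approximation:
\begin{equation*}
\mathcal{H}(f)=\int_{\mathcal{M}}\norm{D^2f}^2d\mu\quad\approx\quad\hat{\mathcal{H}}(f)=\frac1N\sum_{i=1}^N\lVert\mathbf{H}^{(i)}f\rVert^2 .
\end{equation*}
Here $x_1,\dots,x_N$ are sampled from $\mu$, and $\mathbf{H}^{(i)}$ is a finite difference formula, or \textit{stencil}, on the $K$ sample points nearest to $x_i$. It comes from Hessian Eigenmaps \cite{hlle} and is required to be exact on quadratics.

For fixed $K$, Section 5.3 of \cite{kim} gives the error of this approximation as $O_p(N^{-1/2}+N^{-1/d})$. Section 5.5 observes that a noisy difference quotient along one random edge has finite variance precisely when $d\geq3$. It proposes that high dimension may likewise stabilize the Hessian estimator, and finite differences in general. Both matters depend on how often a random neighborhood is nearly degenerate, which is the subject of this paper.

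\bigskip
A stencil for all derivatives of order $p$ needs $q=\binom{p+d}{d}$ random points. Put $s=K-q+1$, and let $A$ be the smallest operator norm of any such stencil on a random neighborhood of unit radius. The \textit{tail exponent} $\alpha=\sup\{\gamma:\E A^\gamma<\infty\}$ counts the finite moments of the noise in the best possible formula. In Section 3 we prove that for the Hessian,
\begin{equation}\label{intro1}
\alpha=\min\Big\{s,\ \frac{K-d}{2}\Big\},
\end{equation}
and we find the tail of $A$ up to constant factors. In particular, at fixed $K$ a higher dimension always lowers the exponent.

A blessing of dimensionality does exist if one fixes $s$ instead, and it is strongest at high order. Our central result, proved in Section 4, is that
\begin{equation}\label{intro2}
c_d\Big(s^{1-1/d}+\frac sp\Big)\leq\alpha\leq C_d\Big(s^{1-1/d}+\frac sp\Big)\qquad\text{for all }p,s\geq1 .
\end{equation}
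The upper bound comes from one small cluster of points. The main work is to show that no other degeneration, at any combination of scales, has an exponent of smaller order.

In Section 5 we return to splines, in the case of a cube with $d\geq2$. The worst-case error of $\hat{\mathcal{H}}$ over functions with bounded third derivatives has exact order $N^{1-2/d}$ if $K=q$, $N^{-1/2}+N^{-2/d}\log N$ if $K=q+1$, and $N^{-1/2}+N^{-2/d}$ if $K\geq q+2$.

\bigskip
Earlier work on the Hessian estimator includes conditions for recovering the correct null space \cite{ye}, and asymptotic analyses with many points per neighborhood \cite{ting,chenwu}. Seifert and Gasser \cite{sg} showed that univariate local polynomial estimators can have infinite unconditional variance. The description of optimal stencils by an extremal problem for polynomials is standard, see \cite{ds}.

A $K\times q$ Gaussian matrix has tail exponent $s$ \cite{muirhead}, and related bounds hold for other independent entries \cite{rv}. The rows of a Vandermonde matrix have only $d$ degrees of freedom, so these results do not apply. Polynomial least squares is stable with high probability under sufficient oversampling \cite{cdl}. The closest result known to us is Mourtada's lower tail bound for sample covariance matrices \cite{mourtada}. Together with the Carbery--Wright inequality \cite{cw}, it gives an exponent of order $K/p$ once $K$ exceeds a multiple of $pq$. Small-ball estimates also give $\alpha\geq s/p$ (Proposition \ref{tall}), which tends to zero as $p$ grows. We are not aware of an earlier proof of (\ref{intro1}), or of the term $s^{1-1/d}$ in (\ref{intro2}) for $d\geq2$. Our degree reduction is a quantitative form of an argument due to Bombieri, Waldschmidt and Skoda \cite{bombieri,wald,skoda}. The exact value of $\alpha$ for $p\geq3$ and small $s$ is left open.

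Concerning constants: $c_d,C_d$ are positive and depend only on $d$. All other constants, including those in $\lesssim$ and $\asymp$, may also depend on the degrees and stencil sizes involved, but never on $N$ or on the positions of the points.

\section{Theory}

\subsection{Stencils}

Let $B$ be the unit ball of $\R^d$ and $P_m$ the space of real polynomials of degree at most $m$. Its dimension $q_m=\binom{m+d}{d}$ satisfies
\begin{equation}\label{dim}
(m/d)^d\leq q_{m-1}\leq m^d\qquad(m\geq1).
\end{equation}
We write $\norm{g}$ for the Euclidean norm of the coefficients, and call $g$ a \textit{unit} polynomial if $\norm{g}=1$. Derivative tensors carry the Frobenius norm. For a configuration $U=(u_1,\dots,u_K)$, let $g(U)\in\R^K$ be the vector of values. Throughout, $q=q_p$ and $s=K-q+1\geq1$.

\begin{defn}
A \textit{stencil of order $p$} on $U$ is a linear map $\mathbf{H}$ on $\R^K$ such that $\mathbf{H}g(U)=D^pg$ for all $g\in P_p$. The \textit{amplification} of $U$ is
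\begin{equation*}
A(U)=\sup_{0\neq g\in P_p}\frac{\norm{D^pg}}{|g(U)|}.
\end{equation*}
\end{defn}

Evaluation on $U$ is injective on $P_p$ for almost every $U$. Every stencil has operator norm at least $A(U)$. Equality holds for the least squares stencil $\mathbf{H}_U$, which projects the data onto $P_p(U)$ and differentiates the fitted polynomial. For $p=2$, this is the unique solution of the exactness conditions in \cite[Section 2.3]{kim} within the span of the Gram--Schmidt vectors used there.

Our random neighborhood has $u_1=0$ and $u_2,\dots,u_K$ independent and uniform in $B$. We write $A=A(U)$. Other models give the same tail.

\begin{lemma}\label{models}
If $X$ consists of $K$ independent points, all uniform in $B$ or all standard Gaussian, then $\Prob(A(X)>t)\asymp\Prob(A>t)$ for $t>0$.
\end{lemma}
\begin{proof}
The amplification depends only on the vector $z$ of differences from the first point, and is homogeneous of degree $-p$ in $z$. Thus $\Omega=\{z:A>t\}$ is star-shaped, and $r^{-d(K-1)}\vol(\Omega\cap\{|z|\leq r\})$ is nonincreasing in $r$. In each model the density of $z$ is bounded below near $0$ and bounded above by $Ce^{-c|z|^2}$. All three probabilities are therefore comparable to $\vol(\Omega\cap\{|z|\leq1\})$.
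\end{proof}

We will use two familiar properties of subsets of maximal volume.
\begin{enumerate}
\item[(V1)] A compact set spanning a $k$-dimensional space contains a basis in which all its elements have coefficients in $[-1,1]$. This is Cramer's rule.
\item[(V2)] If a matrix has singular values $\tau_1\geq\tau_2\geq\cdots$, then some $j$ of its rows span a volume $\gtrsim\tau_1\cdots\tau_j$, by the Cauchy--Binet formula. These rows have least singular value $\gtrsim\tau_j$, since deleting rows cannot increase singular values.
\end{enumerate}

\subsection{Sublevel Sets}

If $|\psi^{(\nu)}|\geq\lambda$ on an interval and $\nu\geq1$, then $\{|\psi|\leq\eps\}$ has length at most $C_\nu(\eps/\lambda)^{1/\nu}$ \cite{ccw}. For a polynomial $g$ of bounded degree and a convex body $\Omega$, it follows that
\begin{equation}\label{vdc}
\vol\{x\in\Omega:|g(x)|\leq\eps,\ \norm{D^\nu g(x)}\geq\lambda\}\lesssim\operatorname{area}(\partial\Omega)\,(\eps/\lambda)^{1/\nu}.
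\end{equation}
Indeed, $\norm{D^\nu g}\asymp\max_v|\partial_v^\nu g|$ for a fixed finite set of directions $v$, and on each line parallel to $v$ the condition $|\partial_v^\nu g|\geq c\lambda$ defines boundedly many intervals. A unit $g\in P_m$ has $\max_{0\leq\nu\leq m}\norm{D^\nu g}\gtrsim1$ throughout $B$, which gives the usual small-ball bound
\begin{equation}\label{remez}
\vol\{x\in B:|g(x)|\leq\eps\}\lesssim\eps^{1/m}.
\end{equation}
We need two refinements.

\begin{lemma}\label{regular}
Fix $C_0>0$ and an integer $J\geq1$. Uniformly over compact $E\subset P_p$ and $0<\delta\leq1$, the set
\begin{equation*}
Z(E,J,\delta)=\Big\{x\in B:\ \max_{g\in E}|g(x)|\leq C_0\delta^2,\quad\max_{g\in E}\max_{\nu<J}\norm{D^\nu g(x)}>\delta\Big\}
\end{equation*}
has volume $\lesssim\delta^{1/J}$.
\end{lemma}
\begin{proof}
Choose a basis in $E$ by (V1). At each point of $Z$, one basis element satisfies $|g|\leq C_0\delta^2$ and $\norm{D^\nu g}\gtrsim\delta$ for some $\nu<J$. For small $\delta$ this forces $\nu\geq1$, and (\ref{vdc}) applies.
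\end{proof}

\begin{lemma}\label{powers}
Fix $p\geq2$ and $\eta>0$. Let $g\in P_p$ be a unit polynomial at distance at least $\eta$ from $\{\pm\ell^p:\ell\in P_1\}$, and let $G$ be its homogenization, a form of degree $p$ on $\R^{d+1}$. Then
\begin{equation*}
\vol\{x\in B:|g(x)|\leq\eps\}\lesssim\Lambda(g)\,\eps^{1/(p-1)},
\end{equation*}
where $\Lambda(g)=1+\big|\log|\det G|\big|$ if $p=2$, and $\Lambda(g)=1$ otherwise.
\end{lemma}
\begin{proof}
By homogeneity it suffices to bound the volume of $\{z:\frac12\leq|z|\leq2,\ |G(z)|\leq\eps\}$. The linear map $z\mapsto D^{p-1}G(z)$ has kernel $\{z:\partial_zG\equiv0\}$, so it has rank one only if $\pm G$ is a power of a linear form. By compactness, its second singular value is $\gtrsim1$.

The region where $|z|\leq2$ and $r\leq\norm{D^{p-1}G(z)}<2r$ therefore lies in a box with two sides $\lesssim r$ and the others $\lesssim1$. This box has surface area $\lesssim r$, so by (\ref{vdc}) the region contributes $\lesssim r(\eps/r)^{1/(p-1)}$. Now sum over dyadic $r\lesssim1$. The sum is geometric if $p\geq3$. If $p=2$ it has $\lesssim\Lambda(g)$ terms, because $\norm{DG(z)}\gtrsim|\det G|$ for $|z|\geq\frac12$.
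\end{proof}

\subsection{Random Vandermonde Matrices}

Let $X=(x_1,\dots,x_n)$ be independent and uniform in $B$, with $n\geq q_m$ and $m\geq1$. The least singular value of its Vandermonde matrix is
\begin{equation*}
\sigma_m(X)=\min\{|g(X)|:g\in P_m,\ \norm{g}=1\}.
\end{equation*}
Clearly $A(X)\lesssim1/\sigma_p(X)$. For a set $S$ of $q_m-1$ indices, let $g_S\in P_m$ be the unit polynomial vanishing at those points. It is almost surely unique up to sign.

\begin{prop}\label{tall}
Some $S$ satisfies $|g_S(X)|\lesssim\sigma_m(X)$. Consequently, $\Prob(\sigma_m(X)\leq\eps)\lesssim\eps^{(n-q_m+1)/m}$.
\end{prop}
\begin{proof}
Choose $q_m-1$ rows by (V2). Their volume times $|g_S(x_i)|$ is the absolute value of a maximal minor, which is at most the product of all singular values. This proves the first claim. For the second, take a union bound over $S$, condition on the points in $S$, and apply (\ref{remez}) to each of the others.
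\end{proof}

\section{Hessian Stencils}

Two degenerations compete when $p=2$. The points may lie within $1/t$ of a smooth quadric, which has probability of order $t^{-s}$. They may also lie within $t^{-1/2}$ of a hyperplane, which has probability of order $t^{-(K-d)/2}$. These account for the whole tail.

\begin{thm}\label{exact}
Let $d\geq1$ and $t\geq2$. If $p=2$, then
\begin{equation*}
\Prob(A>t)\asymp\begin{cases}t^{-s}&K<d(d+2),\\ t^{-s}\log t&K=d(d+2),\\ t^{-(K-d)/2}&K>d(d+2).\end{cases}
\end{equation*}
For every $p\geq1$ we have $\Prob(A>t)\gtrsim t^{-(K-d)/p}$, and this is sharp up to a constant if $s>(p-1)(q-d-1)$.
\end{thm}

We first construct the configurations near a quadric. For later use, we show that they also amplify the truncation error of a cubic.

\begin{lemma}\label{sphere}
Let $p=2$ and $t\geq1$. There is a compact set $\mathcal{C}$ of configurations, none contained in a hyperplane, such that $\Prob(U\in\mathcal{C},\ A>t)\gtrsim t^{-s}$. If $d\geq2$ and $\phi$ is the cube of the first coordinate, then also $\Prob(\norm{\mathbf{H}_U\phi(U)}>t)\gtrsim t^{-s}$.
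\end{lemma}
\begin{proof}
Take a sphere $\{g_0=0\}$ through the origin in the interior of $B$, and write $P_2=\R g_0\oplus P'$. Restriction to the sphere is injective on $P'$. So there is a configuration $U^0$ on the sphere, beginning with the origin, whose first $q-1$ points are unisolvent for $P'$. It lies in no hyperplane. If $d\geq2$, then $\phi$ is not a quadratic on the sphere, since it has frequency three on a great circle. In that case choose the $q$th point so that $\phi(U^0)\notin P'(U^0)$.

Let $\mathcal{C}$ be a small closed neighborhood of $U^0$. For $U\in\mathcal{C}$, let $g\in g_0+P'$ vanish at the first $q-1$ points, and write $g(U)=(0,\zeta)$ with $\zeta\in\R^s$. The polynomial $g$ is close to $g_0$, whose gradient does not vanish on the sphere. Hence $\zeta$ has a density on the event $U\in\mathcal{C}$ which is bounded below near $0$. The first claim follows from $A\gtrsim1/|\zeta|$.

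Let $\Pi$ be the orthogonal projection onto $P'(U)^\perp$. By unisolvence, $|\Pi(0,\zeta)|\asymp|\zeta|$. The least squares fit to $\phi$ is $\beta g+g'$, where $g'\in P'$ and
\begin{equation*}
\beta=\frac{\langle(0,\zeta),\Pi\phi(U)\rangle}{|\Pi(0,\zeta)|^2}.
\end{equation*}
The fitted values are bounded and equal those of $g'$ at the first $q-1$ points, so $\norm{g'}\lesssim1$. At $U^0$ the vector $\Pi\phi(U^0)$ is nonzero, and by unisolvence its last $s$ coordinates are not all zero. Thus $|\beta|\gtrsim1/|\zeta|$ when $\zeta$ lies in a fixed open cone. This gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
By Lemma \ref{models} we may use Gaussian points $X$. Let $\bar x$ be their mean, and let $YW$ be the polar decomposition of the centered $K\times d$ data matrix, with $Y^\top Y=I_d$. We regard the rows of $Y$ as a configuration in $B$, so $A(Y)\gtrsim1$. By Gaussian invariance $\bar x,Y,W$ are independent. The least eigenvalue $w$ of $W$ has an eigenvector $v$ which is uniform on the sphere and independent of $(w,Y)$. The eigenvalues have joint density proportional to $\prod_iw_i^{K-d-1}e^{-w_i^2/2}\prod_{i<j}|w_i^2-w_j^2|$ \cite{muirhead}, so $\Prob(w\leq\delta)\asymp\min\{1,\delta^{K-d}\}$.

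Let $g$ be extremal for $A(Y)$, with $\norm{D^pg}=1$. The substitution $y=W^{-1}(x-\bar x)$ gives
\begin{equation*}
|D^pg(v,\dots,v)|\,w^{-p}A(Y)\leq A(X)\leq w^{-p}A(Y).
\end{equation*}
Given $(w,Y)$, the first factor is $\gtrsim1$ with probability $\gtrsim1$. With $a=(K-d)/p$, we obtain
\begin{equation}\label{factor}
\Prob(A>t)\asymp\E\min\{1,(A(Y)/t)^a\}\asymp t^{-a}\Big(1+\int_1^t\tau^{a-1}\,\Prob(A(Y)>\tau)\,d\tau\Big).
\end{equation}
This proves the general lower bound. It also settles $p=1$, where $A(Y)=1$.

For $p\geq2$ we claim that
\begin{equation}\label{shape}
\Prob(A(Y)>\tau)\lesssim\tau^{-s/(p-1)}.
\end{equation}
By independence, we may restrict to the event that $|\bar x|\leq\frac12$ and all eigenvalues of $W$ lie in $[\frac14,\frac12]$. On this event $X\subset B$, $A(X)\asymp A(Y)$, and the Gaussian density is comparable to the uniform one. If $A(Y)>\tau$, Proposition \ref{tall} gives $S$ with $|g_S(X)|\lesssim1/\tau$. Every affine $\ell$ satisfies $|\ell(X)|\gtrsim\norm{\ell}$, so for large $\tau$ the polynomial $g_S$ is at distance $\gtrsim1$ from all $\pm\ell^p$. Conditioning on the points in $S$ and applying Lemma \ref{powers} to the other $s$ points gives the bound $\tau^{-s/(p-1)}\,\E\Lambda(g_S)^s$, where the expectation is over uniform points.

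This expectation is finite also for $p=2$. Indeed, $g_S$ is the normalization of a quadratic whose coefficients are cofactors of the Vandermonde matrix. The determinant of its homogenization is a polynomial in the points. This polynomial is nonzero, as the sphere in Lemma \ref{sphere} shows, so its logarithm has all moments by (\ref{remez}). Since the cofactors are bounded, the same holds for $\Lambda(g_S)$. This proves (\ref{shape}).

The integral in (\ref{factor}) is now bounded whenever $a<s/(p-1)$, that is, $s>(p-1)(q-d-1)$. For $p=2$, Lemma \ref{sphere} shows that (\ref{shape}) is sharp, since $A(X)\asymp A(Y)$ on translates of configurations in $\mathcal{C}$. The three cases follow from (\ref{factor}), as $s-a=(K-d(d+2))/2$.
\end{proof}

\section{Stencils of Higher Order}

Theorem \ref{exact} suggests the general formula $\alpha=\min\{s,(K-d)/p\}$. For $d\geq2$ this fails when $s$ is large and $p$ is much larger, by the following result.

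\begin{thm}\label{main}
For all $d,p,s\geq1$,
\begin{equation*}
c_d\Big(s^{1-1/d}+\frac sp\Big)\leq\alpha\leq C_d\Big(s^{1-1/d}+\frac sp\Big).
\end{equation*}
\end{thm}

Proposition \ref{tall} loses a factor of $p$ because a polynomial may vanish to order $p$. We first show that high order vanishing at many random points is itself very unlikely.

\subsection{Degree Reduction}

We use the following form of \cite[Theorem 4.4.2]{hormander}.

\begin{thm}[H\"ormander]\label{horm}
Let $\varphi$ be plurisubharmonic on $\mathbb{C}^d$, and let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$. Then $\bar\partial u=\omega$ has a solution with
\begin{equation*}
\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\leq\int|\omega|^2e^{-\varphi}.
\end{equation*}
\end{thm}

\begin{prop}\label{singular}
Let $n\geq12^d$, $m\geq1$ and $J\geq8dm/n^{1/d}$ be integers, and let $0<\delta\leq1$. Let $x_1,\dots,x_n$ be independent and uniform in $B$. The probability that some unit $f\in P_m$ satisfies $\norm{D^\nu f(x_i)}\leq\delta$ for all $\nu<J$ and all $i$ is $\lesssim\delta^{n/(8m)}$.
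\end{prop}
\begin{proof}
Put $\kappa=n^{1/d}/(4m)$, so that $\kappa m\geq3$ and $2d/J\leq\kappa$. Given such an $f$, we construct a polynomial substitute for $f^\kappa$.

Since $\norm{f}=1$, we have $|f|\gtrsim1$ on a complex ball of radius $\gtrsim1$ about some $z_0\in B$. Let $\chi$ be a standard cutoff supported in this ball and equal to $1$ on the concentric ball of half the radius. Apply Theorem \ref{horm} with
\begin{equation*}
\omega=\bar\partial\chi,\qquad\varphi=2\kappa\log|f|+2d\log|z-z_0|.
\end{equation*}
The solution $u$ is holomorphic near $z_0$. It vanishes at $z_0$, because $e^{-\varphi}$ is not integrable there. Hence $F=\chi-u$ is entire, $F(z_0)=1$, and
\begin{equation}\label{root}
\int_{\mathbb{C}^d}|F|^2|f|^{-2\kappa}(1+|z|^2)^{-d-2}\lesssim1 .
\end{equation}
In particular $\int|F|^2(1+|z|^2)^{-\kappa m-d-2}<\infty$. Homogeneous parts of different degrees are orthogonal for a radial weight, so $F$ is a polynomial of degree at most $m'=\lfloor\kappa m+2\rfloor$. Also $\norm{F}\gtrsim1$, since $F(z_0)=1$.

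By Taylor's formula, $|f|\lesssim\delta$ on the complex ball of radius $r=\delta^{1/J}$ about each $x_i$. The mean value inequality and (\ref{root}) give
\begin{equation*}
|F(x_i)|^2\lesssim r^{-2d}\delta^{2\kappa}\leq\delta^\kappa.
\end{equation*}
Taking real or imaginary parts of the coefficients of $F$, we conclude that $\sigma_{m'}(X)\lesssim\delta^{\kappa/2}$. Finally $m'+1\leq2\kappa m=n^{1/d}/2$, so $q_{m'}\leq n/2$ by (\ref{dim}). Proposition \ref{tall} bounds the probability by a constant times $\delta$ to the power $\frac\kappa2\cdot\frac{n/2}{2\kappa m}=\frac{n}{8m}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
\textbf{The upper bound.} Let $m=\min\{p,\lceil s^{1/d}\rceil\}$ and $n=q_{m-1}+s\leq K$. Vanishing to order $m$ at the origin and vanishing at $u_{n+1},\dots,u_K$ amount to $q-1$ linear conditions, so some nonzero $g\in P_p$ satisfies them. Multiplying by a monomial, we may assume that $g$ has degree exactly $p$. Hence there is $c>0$ such that, with positive probability over $u_{n+1},\dots,u_K$, one such $g$ has $\norm{D^pg}\geq c\norm{g}$.

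Independently, $u_2,\dots,u_n$ lie within $r$ of the origin with probability $r^{d(n-1)}$. When both events occur, $A\gtrsim r^{-m}$. By (\ref{dim}),
\begin{equation*}
\alpha\leq\frac{d(n-1)}{m}\leq\frac{d(2^d+1)s}{m}\leq C_d\Big(s^{1-1/d}+\frac sp\Big).
\end{equation*}

\textbf{Reductions.} Proposition \ref{tall} gives $\alpha\geq s/p$, so it remains to prove $\alpha\geq c_ds^{1-1/d}$. We use independent uniform points $X$, as Lemma \ref{models} allows. If $d=1$, the divided difference on $p+1$ of the points gives $A\lesssim\sum_i\prod_{j\neq i}|x_i-x_j|^{-1}$. This has all moments of order less than one, as required.

Let $d\geq2$. Put $k_l=2^ls$, and let $l_0$ be the least integer with $2^{l_0-2}\geq12^d$. If $q\leq k_{l_0}$, then $p\leq C_ds^{1/d}$ by (\ref{dim}), and the bound $s/p$ suffices. Otherwise let $L\geq l_0$ be the largest integer with $k_L<q$, and redefine $k_{L+1}=K$. We will show, for small $\eps$, that
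\begin{equation}\label{goal}
\Prob(\sigma_p(X)\leq\eps)\lesssim\eps^{c_ds^{1-1/d}}\log^{L+1}(1/\eps).
\end{equation}

For $l_0\leq l<L$ let $m_l$ be the least $m$ with $q_m>k_{l+1}$, and let $m_L=p$. By (\ref{dim}),
\begin{equation}\label{degree}
m_l\leq\min\{p,\ 2dk_l^{1/d}\}.
\end{equation}
If $\sigma_p(X)\leq\eps$, then for any labeling of the points and each $l$ there is a unit $f_l\in P_{m_l}$ with $|f_l(x_i)|\leq\eps$ for all $i\leq k_{l+1}$. For $l<L$ this follows by counting dimensions.

\bigskip
\textbf{Ordering the points.} Suppose $\sigma_p(X)\leq\eps$. The last $s$ left singular vectors of the $K\times q$ Vandermonde matrix form a $K\times s$ matrix. Its rows $c_1,\dots,c_K\in\R^s$ satisfy
\begin{equation}\label{relation}
\sum_ic_ic_i^\top=I_s,\qquad\Big|\sum_ig(x_i)c_i\Big|\leq\eps\norm{g}\quad(g\in P_p).
\end{equation}
By (V1), choose a \textit{block} of $s$ of these vectors in terms of which all the others have coefficients in $[-1,1]$. Remove it and repeat as long as $s$ vectors remain, filling up a block arbitrarily if the rank drops. Relabel the points so that the blocks are consecutive. At the cost of a factor $K!$, we may bound the probability for one fixed labeling. The events below are defined by the points alone, and are estimated under the original product measure.

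Define
\begin{equation*}
M_k=\eps^2I_s+\sum_{i>k}c_ic_i^\top,\qquad E_k(I)=\{g\in P_p:\norm{g}\leq1,\ |g(x_i)|\leq\eps\text{ for }i\leq k,\ i\notin I\},
\end{equation*}
where $I\subset\{1,\dots,k\}$. The set $E_k(I)$ does not depend on the points indexed by $I$. The vector $M_k^{-1/2}c_i$ has length at most $1/\eps$ for every $i$, and at most $1$ for $i>k$. Multiplying (\ref{relation}) by $M_k^{-1/2}$ therefore gives
\begin{equation}\label{transfer}
\Big|\sum_{i\in I}g(x_i)M_k^{-1/2}c_i\Big|\lesssim1\qquad\text{for all }g\in E_k(I).
\end{equation}

\bigskip
\textbf{Relations concentrated on few points.} Let $k=k_{l_0}$ and suppose $\det M_k\leq\eps^s$. All eigenvalues of $M_k$ are at least $\eps^2$, so at least $j=\lceil s/4\rceil$ of them are at most $\eps^{1/2}$. Since
\begin{equation*}
\sum_{i\leq k}M_k^{-1/2}c_ic_i^\top M_k^{-1/2}=(1+\eps^2)M_k^{-1}-I_s,
\end{equation*}
(V2) gives a set $I\subset\{1,\dots,k\}$ of size $j$ whose vectors $M_k^{-1/2}c_i$ have least singular value $\gtrsim\eps^{-1/4}$. By (\ref{transfer}), every $g\in E_k(I)$ has $|g(x_i)|\lesssim\eps^{1/4}$ for $i\in I$.

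As $k<q$, the set $E_k(I)$ contains a unit polynomial of degree at most $dk^{1/d}\leq C_ds^{1/d}$. Condition on the points outside $I$, fix such a polynomial, and apply (\ref{remez}). After a union bound over $I$, this case has probability $\lesssim\eps^{c_ds^{1-1/d}}$.

\bigskip
\textbf{A dichotomy at each scale.} Now suppose $\det M_{k_{l_0}}>\eps^s$. For $l_0\leq l\leq L$, write the eigenvalues of $M_{k_{l+1}}^{-1/2}M_{k_l}M_{k_{l+1}}^{-1/2}$ as $\eps^{-2\Delta_{l,j}}$, where $2\geq\Delta_{l,1}\geq\dots\geq\Delta_{l,s}\geq0$. The determinants telescope and $M_K=\eps^2I_s$, so
\begin{equation}\label{total}
\sum_{l=l_0}^L\sum_{j=1}^s\Delta_{l,j}\geq\frac s2.
\end{equation}

Fix $(l,j)$. Let $\delta=\delta_{l,j}$ be the power of two with $\delta\leq\eps^{\Delta_{l,j}/2}<2\delta$, and put $\tilde c_i=M_{k_{l+1}}^{-1/2}c_i$. Consider any of the $2^{l-1}$ blocks $\mathcal{B}$ with indices in $(k_l/2,k_l]$. By the choice of blocks,
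\begin{equation*}
M_{k_{l+1}}^{-1/2}M_{k_l}M_{k_{l+1}}^{-1/2}=I_s+\sum_{k_l<i\leq k_{l+1}}\tilde c_i\tilde c_i^\top\preceq I_s+Ks\sum_{i\in\mathcal{B}}\tilde c_i\tilde c_i^\top.
\end{equation*}
If $\eps^{-\Delta_{l,j}}\geq2$, then (V2) gives $I_{\mathcal{B}}\subset\mathcal{B}$ of size $j$ whose vectors $\tilde c_i$ have least singular value $\gtrsim\delta^{-2}$. By (\ref{transfer}), for a constant $C_0$,
\begin{equation}\label{small}
|g(x_i)|\leq C_0\delta^2\qquad\text{for all }i\in I_{\mathcal{B}},\ g\in E_{k_{l+1}}(I_{\mathcal{B}}).
\end{equation}
If $\eps^{-\Delta_{l,j}}<2$, then (\ref{small}) holds for any $j$ indices in $\mathcal{B}$.

Let $J_j=\lceil64d^2(s/j)^{1/d}\rceil$. Call $i$ \textit{regular} if $\norm{D^\nu f_l(x_i)}>\delta$ for some $\nu<J_j$. Either some $I_{\mathcal{B}}$ has at least $j/2$ regular indices, or at least $2^{l-2}j$ indices are not regular. Since $f_l\in E_{k_{l+1}}(I_{\mathcal{B}})$, one of the following events occurs.
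\begin{description}
\item[$\mathsf{R}(l,j,\delta)$:] For some $I\subset(k_l/2,k_l]$, at least $j/2$ of the points indexed by $I$ lie in $Z(E_{k_{l+1}}(I),J_j,\delta)$.
\item[$\mathsf{S}(l,j,\delta)$:] Some unit $f\in P_{m_l}$ has $\norm{D^\nu f}\leq\delta$ for all $\nu<J_j$ at $2^{l-2}j$ of the points.
\end{description}

We estimate these events for deterministic $\delta$. The first depends only on $x_1,\dots,x_{k_{l+1}}$. Conditioning on the points outside $I$ and applying Lemma \ref{regular},
\begin{equation}\label{probR}
\Prob\big(\mathsf{R}(l,j,\delta)\mid x_1,\dots,x_{k_l/2}\big)\lesssim\delta^{j/(2J_j)}\leq\delta^{c_dj^{1+1/d}s^{-1/d}}.
\end{equation}
For the second, let $n=2^{l-2}j\geq12^d$. By (\ref{degree}), $8dm_l/n^{1/d}\leq16d^2(4s/j)^{1/d}\leq J_j$. Proposition \ref{singular} applies, and since $1-1/d\geq1/2$,
\begin{equation}\label{probS}
\Prob\big(\mathsf{S}(l,j,\delta)\big)\lesssim\delta^{n/(8m_l)}\leq\delta^{c_d2^{l/2}js^{-1/d}}.
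\end{equation}

\bigskip
\textbf{Summing over scales.} Each $\delta_{l,j}$ takes $O(\log(1/\eps))$ values, over which we take union bounds. Call $(l,j)$ \textit{large} if
\begin{equation*}
\Delta_{l,j}\geq\tfrac1{56}\,2^{-l/4}(s/j)^{1/2}.
\end{equation*}
A large pair satisfies $2^{l/2}j\Delta_{l,j}\geq2^{l/2}j\Delta_{l,j}^2/2\geq s/(2\cdot56^2)$. By (\ref{probS}), the case that $\mathsf{S}(l,j,\delta_{l,j})$ occurs for some large pair obeys (\ref{goal}).

In the remaining case, $\mathsf{R}(l,j,\delta_{l,j})$ occurs for every large pair. The other pairs contribute at most $\frac1{56}\cdot7\cdot2s=s/4$ to (\ref{total}). Let $a_l$ be the maximum of $j^{1+1/d}\Delta_{l,j}$ over the large pairs at level $l$, or $0$ if there are none. Then
\begin{equation*}
\frac s4\leq\sum_la_l\sum_{j\geq1}j^{-1-1/d}\leq(d+1)\sum_la_l.
\end{equation*}
So the sum of $a_l$ over either the even or the odd levels is at least $s/(8d+8)$. At each level of that parity with $a_l>0$, fix the maximizing $j$ and its $\delta$. There are $\lesssim\log^{L+1}(1/\eps)$ such choices. The events $\mathsf{R}$ at levels up to $l-2$ depend only on $x_1,\dots,x_{k_l/2}$, so the bounds (\ref{probR}) multiply. Their product is $\lesssim\eps^{c_ds^{-1/d}\sum a_l}$, with the sum taken over the chosen parity. This proves (\ref{goal}) and the Theorem.
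\end{proof}

\section{Hessian Splines}

\subsection{Asymptotic Error}

Let $p=2$ and $d\geq2$, and let $\mu$ be uniform on $\mathcal{M}=[0,1]^d$, embedded in an affine subspace of the feature space. Local PCA then gives exact coordinates. This is an instance of the model in \cite{kim}, so our lower bounds limit any general error bound for it. We claim the upper bounds only for this instance.

Let $\mathbf{H}^{(i)}$ be the least squares stencil on the $K$ sample points nearest to $x_i$, including $x_i$. Let $\mathcal{F}$ consist of the $C^3$ functions supported in $[\frac14,\frac34]^d$ whose derivatives up to order three are bounded by $1$.

\begin{thm}\label{loss}
Fix $K\geq q=(d+1)(d+2)/2$, and put
\begin{equation*}
r_N=N^{-1/2}+b_NN^{-2/d},\qquad b_N=\begin{cases}N&K=q,\\ \log N&K=q+1,\\ 1&K\geq q+2.\end{cases}
\end{equation*}
Then $\hat{\mathcal{H}}(f)-\mathcal{H}(f)=O_p(r_N)$, with constants independent of $f\in\mathcal{F}$. Conversely, there is $c>0$ such that for all large $N$,
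\begin{equation*}
\sup_{f\in\mathcal{F}}\Prob\big(|\hat{\mathcal{H}}(f)-\mathcal{H}(f)|\geq cr_N\big)\geq\tfrac12.
\end{equation*}
For $K\leq q+1$, a single $f$ attains the lower bound for all large $N$.
\end{thm}
\begin{proof}
Let $h=N^{-1/d}$. Let $R_i$ be the distance from $x_i$ to the nearest sample point outside its neighborhood, and let $U_i$ be the neighborhood translated by $-x_i$ and divided by $R_i$. Binomial estimates give
\begin{equation}\label{radius}
\Prob(R_i>\tau h)\lesssim e^{-c\tau^d},\qquad\Prob(R_i<\tau h)\lesssim\tau^{dK}.
\end{equation}
Let $\chi_i$ be the indicator that $R_i\leq\frac18$ and $x_i\in[\frac18,\frac78]^d$. Given $(x_i,R_i)$ with $\chi_i=1$, the configuration $U_i$ has the law of $U$ up to ordering. Put $e_i=\chi_i(\mathbf{H}^{(i)}f-D^2f(x_i))$. Exactness on quadratics gives $\norm{e_i}\lesssim\chi_iR_iA(U_i)$. With probability tending to one all $R_i\leq\frac18$, and then
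\begin{equation*}
\hat{\mathcal{H}}(f)-\mathcal{H}(f)=\underbrace{\frac1N\sum_i\norm{D^2f(x_i)}^2-\mathcal{H}(f)}_{T_0}+\underbrace{\frac2N\sum_i\langle D^2f(x_i),e_i\rangle}_{T_1}+\underbrace{\frac1N\sum_i\norm{e_i}^2}_{T_2}.
\end{equation*}

For any local statistic $\xi_i=\xi(x_i,R_i,U_i)$ we have
\begin{equation}\label{es}
\Var\Big(\frac1N\sum_i\xi_i\Big)\lesssim\frac1N\,\E\big[\xi_1^2(1+NR_1^d)\big].
\end{equation}
To see this, replace $x_j$ by an independent copy $x_j'$. A point is among the $K+1$ nearest neighbors of only boundedly many others \cite{stone}, so boundedly many $\xi_i$ change. Moreover, $\xi_i$ changes only if $x_j$ or $x_j'$ lies within distance $R_i$ of $x_i$. Given the original sample, the expected number of such $j$ is $\lesssim1+NR_i^d$. The Efron--Stein inequality \cite{blm}, Cauchy--Schwarz and the symmetry between the two samples now give (\ref{es}).

\bigskip
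\textbf{Upper bounds.} Clearly $T_0=O_p(N^{-1/2})$. By Theorem \ref{exact}, $\Prob(A>t)$ is $\lesssim t^{-s}$ for $s\leq2$, and $\lesssim t^{-5/2}$ for $s\geq3$. For fixed $\lambda\geq1$, the event $\max_i\chi_iA(U_i)\leq\lambda N$ thus fails with probability $\lesssim1/\lambda$, and $\E[A^2;A\leq\lambda N]\leq C_\lambda b_N$. Markov's inequality gives $T_2=O_p(h^2b_N)$. For $s=1$, the same truncation gives $T_1=O_p(h\log N)$.

For $s\geq2$, we may discard the terms of $T_1$ with $A(U_i)>N$, since with probability tending to one none of them is nonzero. By (\ref{es}), the remaining sum has variance $\lesssim h^2\log N/N$. To bound its mean, let $\rho(x,v)$ be the remainder in the second order Taylor expansion of $f(x+v)$, and write $\mathbf{H}_Uy=\sum_jH_j(U)y_j$. On the event $R_1\leq\frac18$, the law of $(R_1,U_1)$ is the same for every position of $x_1$ in the support of $f$. With $(R,U)$ following this law, the mean is
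\begin{equation*}
2\,\E\Big[R^{-2}\sum_j\int\langle D^2f(x),H_j(U)\rangle\,\rho(x,Ru_j)\,dx;\ R\leq\tfrac18,\ A(U)\leq N\Big].
\end{equation*}
The reflection $U\mapsto-U$ preserves the law of $U$, the weights $H_j$ and the amplification. So we may replace $\rho(x,v)$ by its even part in $v$,
\begin{equation*}
\frac12\int_0^1(1-\tau)\big[\psi(x+\tau v)+\psi(x-\tau v)-2\psi(x)\big]d\tau,\qquad\psi=\partial_v^2f.
\end{equation*}
The integral of $D^2f(x)$ against this second difference equals
\begin{equation*}
-\int\big[D^2f(x+\tau v)-D^2f(x)\big]\big[\psi(x+\tau v)-\psi(x)\big]dx=O(|v|^4).
\end{equation*}
The mean is therefore $O(h^2\,\E A)=O(h^2)$. Hence $T_1=O_p(h^2)+o_p(N^{-1/2})$ for $s\geq2$, which completes the upper bounds.

\bigskip
\textbf{Lower bounds.} If $s\geq2$ and $d\leq3$, then $T_1+T_2=o_p(N^{-1/2})$. The central limit theorem for $T_0$ gives the claim for any fixed nonzero $f\in\mathcal{F}$.

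Next let $s=1$, or $s=2$ and $d\geq4$. Then $T_0+T_1=o_p(h^2b_N)$ and $r_N\asymp h^2b_N$. Fix $f\in\mathcal{F}$ equal to a nonzero multiple of the cubic $\phi$ on a ball. With probability $\gtrsim1$, the point $x_1$ lies in the concentric ball of half the radius and $h\leq R_1\leq2h$. On this event $\norm{e_1}\asymp h\norm{\mathbf{H}_{U_1}\phi(U_1)}$. By Lemma \ref{sphere}, Theorem \ref{exact} and (\ref{radius}), for $\tau\geq1$,
\begin{equation*}
\Prob(\norm{e_1}>\tau h)\gtrsim\tau^{-s},\qquad\E\big[1+NR_1^d;\ \norm{e_1}>\tau h\big]\lesssim\tau^{-s}.
\end{equation*}
Let $\xi_i=\min\{\norm{e_i}^2/h^2,\tau_0^2\}$, where $\tau_0=\eta N^{1/s}$ and $\eta$ is a small constant. If $s=1$, the average of the $\xi_i$ has mean $\gtrsim\tau_0$, and variance $\lesssim\eta\tau_0^2$ by (\ref{es}). If $s=2$, it has mean $\gtrsim\log\tau_0$ and variance $\lesssim1$. In both cases Chebyshev's inequality gives $T_2\gtrsim h^2b_N$ with probability at least $\frac34$.

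Finally let $s\geq3$ and $d\geq4$, so that $r_N\asymp h^2$. Take $f(x)=\omega^{-3}\theta(x)\sin(\omega x^1)$, where $x^1$ is the first coordinate, $\theta$ is a fixed small bump function and $\omega=\lambda/h$. Then $f\in\mathcal{F}$ and $\mathcal{H}(f)\gtrsim h^2\lambda^{-2}$. On the other hand, by (\ref{radius}),
\begin{equation*}
\E\big[\chi_1\lVert\mathbf{H}^{(1)}f\rVert^2\big]\lesssim\omega^{-6}\,\E[R_1^{-4}]\,\E A^2\lesssim h^2\lambda^{-6}.
\end{equation*}
For a large constant $\lambda$, Markov's inequality gives $\hat{\mathcal{H}}(f)\leq\frac12\mathcal{H}(f)$ with probability at least $\frac12$.
\end{proof}

Thus the estimate in \cite[Section 5.3]{kim} needs the hypothesis $K\geq q+1$. At $K=q$ each stencil is consistent in probability, but $\hat{\mathcal{H}}(f)$ can be inconsistent, and can diverge when $d\geq3$. For larger $K$, the exponent $1/d$ can be replaced by $\min\{1/2,2/d\}$, up to the logarithm at $K=q+1$, and by nothing larger.

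\subsection{Dimensionality}

Suppose the responses carry independent Gaussian noise of fixed variance. Averaged over the neighborhood, the noise in the least squares stencil has a finite moment of order $\gamma$ if and only if $\E A^\gamma<\infty$. If this fails, it fails for every stencil, however its weights are chosen from the points. Theorems \ref{exact} and \ref{main} therefore give the extent of the blessing of dimensionality.

(i) For gradients, $\alpha=K-d=s$. The exponent $d$ of the single difference quotient in \cite{kim} does not carry over to the full gradient.

(ii) For Hessians, $\alpha=\min\{s,\ s/2+d(d+1)/4\}$. At fixed $s$, raising the dimension helps until $d(d+1)/2\geq s$, and gains less than a factor of two. The variance is finite if and only if $K\geq6$ when $d=1$, or $K\geq(d+1)(d+2)/2+2$ when $d\geq2$.

(iii) For order $p$ on the line, finite variance requires $K\geq2p+2=2q$. For $d\geq2$ and $\gamma\geq1$, any $K\geq q+C_d\gamma^{d/(d-1)}$ gives a finite moment of order $\gamma$, whatever the value of $p$. The power $d/(d-1)$ cannot be lowered. The size of that moment may still grow with $p$.

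\end{document}
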